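# Single Linkage Distortion by Bisection, with an Extremal Metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smith, Chowdhury and Mémoli state that single linkage changes the weights of an $n$-point network $X$ by at most $\log_2(2n)\,\mathrm{ult}(X)$, and that this is asymptotically tight. This note gives a shorter argument. Bisecting one chain shows that, for $n\ge2$, no weight drops by more than $\lceil\log_2(n-1)\rceil\,\mathrm{ult}(X)$. An integer-valued metric, checked by a single inequality, attains this value for every $n\ge3$. The two-sided bound follows for all symmetric networks and all directed dissimilarities. For arbitrary networks, with $\mathrm{ult}$ the three-point defect, it holds exactly when an explicit condition on the self-weights is met.

## I. Introduction

Single linkage replaces the weights of a network by weights that obey the strong triangle inequality. If the input violates that inequality by at most $\mathrm{ult}(X)$, one expects the output $u_X$ to be close to the input $\omega_X$. The main theorem of Smith, Chowdhury and Mémoli [1, Theorem 5] asserts that, on $n$ points,

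$$\|\omega_X-u_X\|_\infty\le\log_2(2n)\,\mathrm{ult}(X),\tag{1}$$

and that the factor is asymptotically tight.

Bounds of this kind come from Gromov's tree approximation lemma, which is proved by halving chains [2, §6.1], [3, Ch. 2]. The connection with single linkage on metric spaces is developed in [4]. In that setting, Yim and Gilbert [5, Theorem 2.4] record the bound with the factor $\lceil\log_2(n-1)\rceil$. Dress et al. [6] study Gromov's bound with the same factor, including its worst-case behavior. The proof in [1] uses an induction over chains of dyadic length, followed by a limit of snowflaked graph metrics for tightness.

Here the upper bound comes from a binary search for one heavy link. This is a pared-down form of Gromov's halving idea, which is also used for paths in [7, III.H.1.6]. Tightness comes from a rounded logarithm of the distance on $\{1,\dots,n\}$. This example adapts the transform $\log(1+d)$, which goes back to [2]. Dragomir and Nicas [8] show that this transform violates the strong triangle inequality by at most $\log 2$.

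Section II fixes the definitions, Section III states the results, and Section IV compares the arguments. The Appendix contains complete proofs, which use no outside results.

## II. Networks and Single Linkage

A *network* is a finite nonempty set $X$ with an arbitrary function $\omega_X:X\times X\to\mathbb R$. Put

$$\overline\omega_X(x,x'):=\max\big(\omega_X(x,x),\ \omega_X(x,x'),\ \omega_X(x',x')\big).$$

A *chain* from $x$ to $x'$ is a sequence $x=x_0,\dots,x_m=x'$ with $m\ge1$. Its *links* are the pairs $(x_{i-1},x_i)$, and its *cost* is the largest value of $\overline\omega_X$ on a link. The *single linkage* weight $u_X(x,x')$ is the least cost of a chain from $x$ to $x'$.

The *ultranetwork constant* $\mathrm{ult}(X)$ is the least $\delta$ such that

$$\omega_X(x,z)\le\max\big(\omega_X(x,y),\omega_X(y,z)\big)+\delta\qquad\text{for all }x,y,z\in X.\tag{2}$$

Taking $x=y=z$ shows that $\mathrm{ult}(X)\ge0$. I worked from the appendix of [1], and these definitions are read off from their use there.

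Finally, define the *self-weight excess*

$$\sigma(X):=\|\overline\omega_X-\omega_X\|_\infty.$$

It vanishes for every *dissimilarity*, meaning a nonnegative and possibly asymmetric weight function with zero diagonal. In particular, it vanishes for metric spaces.

## III. Distortion Bounds

Single linkage can raise a weight only through the self-weights of its two endpoints.

**Proposition 1.** *Every network satisfies $\overline\omega_X=\max(\omega_X,u_X)$ pointwise. If $\omega_X$ is symmetric, then $\sigma(X)\le\mathrm{ult}(X)$.*

The main result determines how far a weight can drop.

**Theorem 2.** *Let $n\ge2$ and $k=\lceil\log_2(n-1)\rceil$. Every $n$-point network satisfies*

$$\omega_X(x,x')-u_X(x,x')\le k\,\mathrm{ult}(X)\qquad\text{for all }x,x'\in X.$$

*For each $n\ge3$, some $n$-point metric space with $\mathrm{ult}(X)=1$ attains equality at a pair of points.*

**Corollary 3.** *An $n$-point network satisfies (1) if and only if $\sigma(X)\le\log_2(2n)\,\mathrm{ult}(X)$. In particular, (1) holds for all symmetric networks and all dissimilarities. It is asymptotically tight already for metric spaces.*

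**Remark 4.** With the definitions above, the condition on $\sigma$ cannot be dropped. Let $\omega_X(x,x')=f(x')$ for a nonconstant function $f$. Then $\omega_X(x,z)=\omega_X(y,z)$ for all $x,y,z$, so $\mathrm{ult}(X)=0$. But if $f(p)>f(q)$, then $u_X(p,q)\ge f(p)>\omega_X(p,q)$, and (1) fails.

The proof in [1] bounds only $\omega_X-u_X$, which Theorem 2 does for all networks. Corollary 3 gives the two-sided statement in every case where it is true.

The upper bounds below use nothing about $\mathrm{ult}(X)$ except (2), so they also hold with any larger constant in its place. For example, (1) holds for every network if $\mathrm{ult}(X)$ is replaced by $\max(\mathrm{ult}(X),\sigma(X))$.

## IV. Discussion

For the upper bound, [1] transfers (2) to $\overline\omega_X$, proves an auxiliary estimate for sequences of $2^k+1$ points, removes loops from a chain, and pads it to dyadic length. The proof below keeps the loop removal and the idea of halving. It then applies (2) directly to $\omega_X$, at most $k$ times, so the transfer, the auxiliary estimate and the padding are not needed.

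The larger saving is in tightness. The argument in [1] introduces graph metrics, rewrites $\mathrm{ult}$ in terms of two-link chains, chooses a snowflake exponent depending on $n$, and estimates a ratio of exponentials. The single inequality (3) below replaces all of this. It proves the triangle inequality and bounds $\mathrm{ult}$ at the same time, and it yields the exact constant for each $n\ge3$ without a limit.

The contribution is the short proof. The constant already appears in [5] and [6]. I could not consult the full text of [6], so I claim no priority for its sharpness.

## V. Appendix

*Proof of Proposition 1.* The one-link chain gives $u_X\le\overline\omega_X$, and $\omega_X\le\overline\omega_X$ by definition. Conversely, the first and last links of any chain show that $u_X(x,x')$ is at least $\omega_X(x,x)$ and at least $\omega_X(x',x')$. Hence $\overline\omega_X=\max(\omega_X,u_X)$.

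If $\omega_X$ is symmetric, apply (2) to the triples $(x,x',x)$ and $(x',x,x')$. Both self-weights are then at most $\omega_X(x,x')+\mathrm{ult}(X)$. □

*Proof of Theorem 2.* Write $\delta=\mathrm{ult}(X)$. Since $u_X(x,x)\ge\omega_X(x,x)$, we may assume $x\ne x'$. Take a cheapest chain from $x$ to $x'$ and cut out its loops, which does not raise the cost. It now has at most $n-1\le2^k$ links.

Call the $\omega_X$-weight from the first point of a chain to its last point the *span* of the chain. While the chain has $m\ge2$ links, split it into halves of $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$ links, and keep a half of largest span. By (2), each step lowers the span by at most $\delta$. After at most $k$ steps, a single link $(a,b)$ of the cheapest chain remains. Therefore

$$\omega_X(x,x')-k\delta\ \le\ \omega_X(a,b)\ \le\ u_X(x,x').$$

**An extremal example.** For $n\ge3$, let $X=\{1,\dots,n\}$, with weights $d(i,i)=0$ and

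$$d(i,j)=1+\big\lceil\log_2|i-j|\big\rceil\qquad(i\ne j).$$

**Verification of tightness.** For distinct $i,j,l$, we have $|i-l|\le2\max(|i-j|,|j-l|)$. Taking logarithms and rounding up gives

$$d(i,l)\le\max\big(d(i,j),d(j,l)\big)+1.\tag{3}$$

If two of $i,j,l$ coincide, (3) holds even without the $+1$. Thus $\mathrm{ult}(X)\le1$. Since nonzero distances are at least $1$, it also follows that $d$ is a metric.

The chain $1,2,\dots,n$ has cost $1$, while $d(1,n)=k+1$. With the upper bound just proved, this gives

$$k\ \le\ d(1,n)-u_X(1,n)\ \le\ k\,\mathrm{ult}(X)\ \le\ k.$$

Equality holds throughout, and $\mathrm{ult}(X)=1$ because $k\ge1$. □

*Proof of Corollary 3.* For $n=1$, both inequalities read $0\le0$. For $n\ge2$ we have $k\le\log_2(2n)$, so Theorem 2 bounds $\omega_X-u_X$ by the right side of (1). By Proposition 1, the positive part of $u_X-\omega_X$ is $\overline\omega_X-\omega_X$, whose maximum is $\sigma(X)$. This proves the equivalence.

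The condition holds for symmetric networks because $\sigma(X)\le\mathrm{ult}(X)$, and for dissimilarities because $\sigma(X)=0$. For the metrics of Theorem 2, the left side of (1) divided by the right side is $\lceil\log_2(n-1)\rceil/\log_2(2n)$, which tends to $1$. □
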